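# Trading Link Changes for Consensus Speed in Decentralized Ring Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized decentralized SGD (RAND-PSGD) places $L$ learners on a new random ring in every round, and each learner averages with its two neighbors. It sends no more messages than a fixed ring, but it replaces almost every link in every round. We determine how much of this rewiring is needed.

With equal averaging weights and a budget of $s$ link changes per round, $2\le s\le L$, the best schedule of rings takes $\Theta\big((L/s)^{2/3}\ln(1/\varepsilon)\big)$ rounds to reach worst-case consensus error $\varepsilon\in[1/L,1/2]$. Thus two changes per round reduce the $L^2$ time scale of a fixed ring to $L^{2/3}$, while the speed of RAND-PSGD requires $\Omega(L)$ changes per round.

At higher accuracy the law is different. If $L$ is a power of two, $\varepsilon\le 1/L$, and the budget is met on average, then $O\big((L\ln L/s)^{2/3}\ln^{1/3}(1/\varepsilon)+\ln(1/\varepsilon)\big)$ rounds suffice. This is optimal within a factor $O(\ln^{2/3}L)$. It is optimal within a constant among schedules that must work for every neighbor weight in $[1/4,1/3]$.

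**Index Terms:** decentralized SGD, consensus, time-varying topology, reconfiguration, lower bounds.

## 1. Introduction

Decentralized parallel SGD [2] replaces global synchronization by averaging between neighbors. A ring is a natural topology for it, because each learner keeps only two connections. Its weakness is that $L$ learners need on the order of $L^2$ rounds to approach consensus. Zhang et al. [1] removed this weakness by reshuffling the ring in every round. They showed that the resulting mixing matrices satisfy

$$\mathbb E\,\|T_1\cdots T_k-T_u\|_2\le \sqrt{L-1}\;3^{-k/2},\tag{1}$$

where $T_u$ is exact averaging. They count the reshuffling as free, under the assumption that all learners share one switch. That accounting fails when links must be set up before use, as in circuit-switched interconnects [3]. One would then like the benefit of (1) with far fewer link changes.

In this paper, we find how far that improvement can go. Suppose that $s$ links may change per round. A segment of $\ell$ learners equilibrates in about $\ell^2$ rounds, and rearranging all $L/\ell$ segments takes about $L/(s\ell)$ rounds. Balancing the two suggests the time scale $(L/s)^{2/3}$. We prove that, for equal-weight averaging and errors $\varepsilon\in[1/L,1/2]$, the optimal number of rounds is this time scale times $\ln(1/\varepsilon)$, up to absolute constants. For smaller errors and $L$ a power of two, we show that bursts of rewiring can exploit exact cancellations, so that the dependence on $\ln(1/\varepsilon)$ drops to a cube root over a long range.

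The lower bounds must hold for arbitrary products of noncommuting matrices, including products with such cancellations. We use two tools. One is an interlacing inequality for matrix products, which applies to any symmetric topology. The other bounds the entropy that one link change can create.

Section 2 formulates the problem. Section 3 derives the lower bounds, and Section 4 constructs the schedules. Section 5 combines them into the two main theorems and discusses their scope. Related work is reviewed in Section 6, and Section 7 is a summary.

## 2. Problem Formulation

A *ring* is a Hamiltonian cycle $G$ on $L\ge4$ learners, identified with its set of $L$ links. Its Laplacian $\Delta_G$ is defined by

$$\langle x,\Delta_Gx\rangle=\sum_{uv\in G}(x(u)-x(v))^2 .$$

The eigenvectors of $\Delta_G$ are the Fourier modes along the ring. Frequency $\xi\in\mathbb Z_L$ has eigenvalue $4\sin^2(\pi\xi/L)$.

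A *schedule* is a sequence of rings $G_1,\dots,G_k$. For a neighbor weight $0<\gamma\le1/3$, put

$$T_t=I-\gamma\Delta_{G_t},\qquad M=T_k\cdots T_1,\qquad T_u=\tfrac1L\mathbf 1\mathbf 1^{\mathsf T},\qquad \operatorname{err}(\gamma)=\|M-T_u\|_2 .$$

The choice $\gamma=1/3$ is the equal-weight rule of [1]. Transposition shows that $\operatorname{err}(1/3)$ is the norm in (1). Since $M$ is doubly stochastic, $\operatorname{err}(\gamma)$ is its second largest singular value.

The number of *link changes* is

$$R=\sum_{t<k}r_t,\qquad r_t=|G_{t+1}\setminus G_t|=|G_t\setminus G_{t+1}| .$$

Fix an integer budget $2\le s\le L$ and a target $0<\varepsilon\le1/2$. We study two quantities.

- $K(L,s,\varepsilon)$ is the least $k$ for which some schedule has $R\le sk$ and $\operatorname{err}(1/3)\le\varepsilon$.
- $K^*(L,s,\varepsilon)$ is the least $k$ for which some schedule has $R\le sk$ and $\operatorname{err}(\gamma)\le\varepsilon$ for all $\gamma\in[1/4,1/3]$.

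Clearly $K\le K^*$. The budget is an average, so the lower bounds allow the changes to be made at any times. Throughout,

$$\tau=(L/s)^{2/3}\ge 1,\qquad \Lambda=\ln(1/\varepsilon).$$

The letters $c,C$ and the notation $O,\Omega,\Theta$ refer to positive absolute constants.

## 3. Mixing under a Rewiring Budget

### 3.1. Interlacing for products

Adding $R$ links to a static graph moves each Laplacian eigenvalue by at most $R$ places in the ordered spectrum. A version of this statement survives when the changes are spread over a product.

**Lemma 1.** *Let $\lambda>0$, and let $A_1,\dots,A_k$ be real symmetric matrices with $A_t\succeq-\lambda I$. Suppose that $A_{t+1}-A_t$ has at most $r_t$ negative eigenvalues, and let $R=\sum_t r_t$. If $A_1$ has at least $R+j$ eigenvalues that are at least $\lambda$, then the $j$-th largest singular value of $A_k\cdots A_1$ is at least $\lambda^k$.*

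*Proof.* Take $x_0$ in the span of the eigenvectors of $A_1$ with eigenvalue at least $\lambda$, and put $x_t=A_tx_{t-1}$. For each $1\le t<k$, require $x_t$ to be orthogonal to the negative eigenspace of $A_{t+1}-A_t$. These are at most $R$ linear conditions on $x_0$. They leave a subspace of dimension at least $j$.

We claim that on this subspace

$$\langle x_{t-1},(A_t-\lambda I)x_{t-1}\rangle\ge0\qquad(1\le t\le k).\tag{2}$$

This holds for $t=1$. For symmetric $A\succeq-\lambda I$,

$$A(A-\lambda I)A=\lambda^2(A-\lambda I)+(A-\lambda I)^2(A+\lambda I)\succeq\lambda^2(A-\lambda I).$$

Hence (2) at time $t$ gives $\langle x_t,(A_t-\lambda I)x_t\rangle\ge0$. The imposed condition gives $\langle x_t,(A_{t+1}-A_t)x_t\rangle\ge0$. Adding the two proves (2) at time $t+1$.

By Cauchy–Schwarz, (2) implies $\|x_t\|\ge\lambda\|x_{t-1}\|$. So $\|x_k\|\ge\lambda^k\|x_0\|$ on a subspace of dimension at least $j$, and the min-max principle finishes the proof. ∎

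Apply the lemma to $A_t=T_t$ with $\gamma=1/3$ and $j=2$. Removing a link adds a positive semidefinite matrix to $T_t$, and adding a link subtracts one of rank one. Thus $T_{t+1}-T_t$ has at most $r_t$ negative eigenvalues. Also $T_t\succeq-\frac13I$.

Let $h=\lceil(R+1)/2\rceil$ and suppose $h\le L/4$. The frequencies $|\xi|\le h$ supply at least $R+2$ eigenvalues of $T_1$ that are at least $\frac13+\frac23\cos(2\pi h/L)\ge\frac13$. Therefore

$$\operatorname{err}(1/3)\ \ge\ \Big(\frac13+\frac23\cos\frac{2\pi h}{L}\Big)^{k}\ \ge\ \exp\Big(-\frac{27kh^2}{L^2}\Big).\tag{3}$$

The last step uses $1-y\ge e^{-2y}$ for $y=\frac43\sin^2(\pi h/L)\le\frac23$. For $R=0$, the first bound in (3) is exactly the fixed-ring rate computed in [1].

If $R\le sk$, then $h\le sk$. So either $sk>L/4$, or (3) applies and gives $\operatorname{err}(1/3)\ge\exp(-27(k/\tau)^3)$. For every $\varepsilon$ we obtain

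$$K\ \ge\ \min\big\{\tfrac13\,\tau\Lambda^{1/3},\ \tfrac14\,\tau^{3/2}\big\}.\tag{4}$$

### 3.2. Entropy created by a link change

Bound (4) identifies the time scale $\tau$, but it grows only as $\Lambda^{1/3}$. To obtain linear growth, we follow the entropy of the columns of $M$ after blurring them over a distance $\ell$ along the current ring.

**Lemma 2.** *For every schedule, every $0<\gamma\le1/3$ and every real $\ell\ge1$,*

$$\operatorname{err}(\gamma)^2\ \ge\ \frac15\exp\Big(-\frac{\gamma k}{\ell^2}-\frac{10R\ell}{L}\Big)-\frac{2\ell}{L}.\tag{5}$$

*Proof.* Let $H(q)=-\sum_vq(v)\ln q(v)$. We use Gibbs' inequality in the following form: for a probability vector $q$ and any positive vector $f$,

$$H(q)\le-\langle q,\ln f\rangle+\ln\sum_v f(v).\tag{6}$$

*The blur.* Let $Z$ be an integer random variable with $\Pr(Z=j)=e^{-|j|/\ell}/\kappa$. Summing geometric series gives

$$\kappa=\coth\frac1{2\ell}\in[2\ell,3\ell],\qquad \mathbb E|Z|=\frac1{\sinh(1/\ell)}\le\ell,\qquad \mathbb EZ^2=\frac1{2\sinh^2(1/(2\ell))}\le2\ell^2 .$$

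In particular, the entropy of $Z$ is at most $\ln(3e\ell)$.

Let $S_G$ be the transition matrix of moving $Z$ places along $G$. It is symmetric and doubly stochastic, and it commutes with $\Delta_G$. For any probability vector $p$, the vector $q=S_Gp$ is positive and satisfies

$$|\ln q(u)-\ln q(v)|\le1/\ell\qquad(uv\in G).\tag{7}$$

Each entry of $S_G$ is the probability that $Z$ lies in one residue class modulo $L$. The mass function of $Z$ has total increase and total decrease both equal to $1/\kappa$, so two such entries differ by at most $1/\kappa$. Every entry is therefore at most $1/L+1/(2\ell)$, and

$$\|S_G-T_u\|_F^2=\|S_G\|_F^2-1\le\frac{L}{2\ell}.\tag{8}$$

Let $p^1,\dots,p^L$ be the columns of the product formed so far, and let $G$ be the current ring. The average of these columns is uniform. We track

$$\bar H=\frac1L\sum_yH(q^y),\qquad q^y=S_Gp^y .$$

Initially the columns are point masses, so $\bar H\le\ln(3e\ell)$.

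*An averaging step adds at most $\gamma/\ell^2$.* Since $S_G$ commutes with $T=I-\gamma\Delta_G$, the step replaces each $q=q^y$ by $Tq$. By (6) with $f=q$,

$$H(Tq)-H(q)\le\gamma\sum_{uv\in G}\big(q(u)-q(v)\big)\big(\ln q(u)-\ln q(v)\big)\le\frac{\gamma}{\ell^2}\sum_{uv\in G}\frac{q(u)+q(v)}2=\frac\gamma{\ell^2}.$$

The second inequality uses (7) and the fact that the logarithmic mean is at most the arithmetic mean.

*Changing $r$ links adds at most $10r\ell/L$.* Let $G'$ be the new ring and $d'$ its graph distance. Let $\mathcal A$ be the set of endpoints of the new links, so $|\mathcal A|\le2r$. Define

$$f^y(v)=\max_z\;q^y(z)\,e^{-d'(z,v)/\ell}\ \ge\ q^y(v).$$

Follow a shortest $G'$-path from a maximizing $z$ to $v$. If it contains no new link, (7) gives $f^y(v)\le q^y(v)$. Otherwise, let $u\in\mathcal A$ be the vertex at which it first enters a new link. Applying (7) along the part from $z$ to $u$ gives $f^y(v)\le q^y(u)e^{-d'(u,v)/\ell}$. Summing over $v$,

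$$\sum_vf^y(v)\le1+\kappa\sum_{u\in\mathcal A}q^y(u).$$

The average of $q^y(u)$ over $y$ is $1/L$. Hence

$$\frac1L\sum_y\ln\sum_vf^y(v)\le\frac{2r\kappa}{L}\le\frac{6r\ell}{L}.\tag{9}$$

We now couple the two blurs. At each learner, pair its two $G$-links with its two $G'$-links so that every common link is paired with itself. Draw $Y$ uniformly and then $X\sim p^Y$, so that $X$ is uniform. Independently draw $|Z|$, and choose one of the two $G$-links at $X$ by a fair coin.

Let $U$ be the end of the non-backtracking walk of length $|Z|$ in $G$ that leaves $X$ by this link. Let $U'$ be the end of the corresponding walk in $G'$ that leaves by the paired link. Given $Y=y$, the laws of $U$ and $U'$ are $S_Gp^y$ and $S_{G'}p^y$.

If the first walk uses no removed link, the two walks coincide. Each link of the first walk is uniform on $G$, so

$$\Pr\big(U\ne U'\ \big|\ |Z|\big)\le r|Z|/L .$$

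The difference $\ln q^Y(U)-\ln f^Y(U')$ is nonpositive when $U=U'$. It is always at most $2|Z|/\ell$, because

$$\ln q^Y(U)\le\ln q^Y(X)+|Z|/\ell,\qquad \ln f^Y(U')\ge\ln q^Y(X)-|Z|/\ell .$$

Its expectation is thus at most $2r\,\mathbb EZ^2/(\ell L)\le4r\ell/L$.

The old value of $\bar H$ is $-\mathbb E\ln q^Y(U)$. By (6) and (9), the new value is at most $-\mathbb E\ln f^Y(U')+6r\ell/L$. The increase is at most $10r\ell/L$, as claimed.

*From entropy to the spectral norm.* At the end of the schedule,

$$\bar H\le\ln(3e\ell)+\frac{\gamma k}{\ell^2}+\frac{10R\ell}L .$$

Write $S=S_{G_k}$. Two applications of Jensen's inequality give

$$\|SM\|_F^2=\sum_y\|q^y\|^2\ge\sum_ye^{-H(q^y)}\ge Le^{-\bar H}.$$

On the other hand, $SM-T_u=(S-T_u)(M-T_u)$, so (8) gives

$$\|SM\|_F^2=1+\|SM-T_u\|_F^2\le1+\frac L{2\ell}\operatorname{err}(\gamma)^2 .$$

Combining the three displays and using $2/(3e)>1/5$ proves (5). ∎

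### 3.3. Lowering the neighbor weight

Because of its last term, (5) gives no further information once the error is polynomially small in $L$. The next lemma converts a very small error on an interval of weights into a moderate error at a much smaller weight, where (5) can be used.

**Lemma 3.** *There is an absolute constant $c_0\in(0,1]$ with the following property. If a schedule has $\operatorname{err}(\gamma)\le\varepsilon$ for all $\gamma\in[1/4,1/3]$, then $\operatorname{err}(\gamma)\le\varepsilon^{c_0\gamma}$ for all $\gamma\in(0,1/3]$.*

*Proof.* Put $w=1-4\gamma$ and regard $F(w)=M-T_u=M(I-T_u)$ as a matrix polynomial in the complex variable $w$. Each factor

$$I-\gamma\Delta_{G_t}=(I-\Delta_{G_t}/4)+w\,\Delta_{G_t}/4$$

is normal, and its eigenvalues are convex combinations of $1$ and $w$. Hence $\|F(w)\|_2\le1$ on the closed unit disc. By hypothesis, $\|F(w)\|_2\le\varepsilon$ on the slit $[-1/3,0]$.

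Let $\omega$ be the continuous function on the closed disc that equals $1$ on the slit, equals $0$ on the unit circle, and is harmonic in between. For real unit vectors $x,x'$, the function $\ln|x'^{\mathsf T}F(w)x|+\Lambda\omega(w)$ is subharmonic off the slit and nonpositive on the boundary. The maximum principle gives $\|F(w)\|_2\le\varepsilon^{\omega(w)}$ for real $w\in(-1,1)$. This is the classical two-constants argument [4].

Let $c_0=\min_{|w|\le1/2}\omega(w)\in(0,1]$. On the annulus $1/2\le|w|\le1$, the maximum principle gives

$$\omega(w)\ge c_0\log_2(1/|w|)\ge c_0(1-|w|).$$

Therefore $\omega(1-4\gamma)\ge4c_0\gamma$ for $\gamma\le1/8$, and $\omega(1-4\gamma)\ge c_0$ for $1/8\le\gamma\le1/3$. In both cases it is at least $c_0\gamma$. ∎

## 4. Schedule Design

Both constructions divide the learners into *blocks*. Each block is a path whose links never change. A *block ring* is a ring that contains all these paths.

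### 4.1. A periodic schedule for every $L$

In this subsection $\gamma=1/3$. Let $\ell=\lceil(L/s)^{1/3}\rceil$, and form $m=\lfloor L/\ell\rfloor\ge2$ blocks with sizes between $\ell$ and $2\ell$.

We use the existence of bounded-degree expanders of every size (see [5]). There are absolute constants $d$ and $\beta>0$ such that, for every $m\ge2$, some graph $\mathcal X$ on $m$ vertices has maximum degree at most $d$ and satisfies

$$\sum_{BB'\in\mathcal X}(\mu_B-\mu_{B'})^2\ge\beta\sum_B(\mu_B-\bar\mu)^2\tag{10}$$

for all real vectors $\mu$, where $\bar\mu$ is the mean. Take the blocks as the vertices of $\mathcal X$, and split its edges greedily into $2d$ matchings. For each matching, choose a block ring in which matched blocks are consecutive. The schedule visits these $2d$ rings cyclically and holds each for $\ell^2$ rounds.

It passes from one ring to the next by *reversals*. Reversing a run of consecutive blocks changes at most two links and produces another block ring. At most $2m$ reversals transform any block ring into any other. Indeed, keep one block fixed and fill the remaining positions in order, using one reversal to bring the required block into place and one to orient it.

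We perform up to $\lfloor s/2\rfloor\ge s/3$ reversals per round, and averaging continues meanwhile. Since $m\le s\ell^2$, each transition takes at most $6\ell^2$ rounds. Thus $r_t\le s$ in every round, and the period $N$ satisfies

$$\ell^2\le N\le14d\,\ell^2=O(\tau).$$

**Lemma 4.** *Every window of $N$ consecutive rounds of this schedule has $\operatorname{err}(1/3)\le1-c$.*

*Proof.* Number the rounds of the window $1,\dots,N$. Take $x_0\perp\mathbf 1$, and put $x_t=T_tx_{t-1}$ and $\eta=\|x_0\|^2-\|x_N\|^2$.

Let $D_t(B)$ be the sum of $(x_{t-1}(u)-x_{t-1}(v))^2$ over the links $uv\in G_t$ that touch block $B$. There are at most $3\ell$ such links. Put $D(B)=\sum_tD_t(B)$. We have $I-T_t^2\succeq\frac29\Delta_{G_t}$, and each link touches at most two blocks. Hence

$$\sum_BD(B)\le9\eta.\tag{11}$$

Let $\varphi_B$ be the probability vector supported on $B$ whose value at the $i$-th learner of $B$ is proportional to $\min(i,|B|+1-i)$. The normalizing sum is at least $\ell^2/4$. Thus $\varphi_B$ changes by at most $4/\ell^2$ across every link of every block ring, including the links that leave $B$.

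Put $\mu_B(t)=\langle\varphi_B,x_t\rangle$ and $\mu_B=\mu_B(0)$. By Cauchy–Schwarz over the links touching $B$,

$$|\mu_B(t)-\mu_B(t-1)|^2=\tfrac19\langle\varphi_B,\Delta_{G_t}x_{t-1}\rangle^2\le6\ell^{-3}D_t(B).$$

Cauchy–Schwarz in time then gives $|\mu_B(t)-\mu_B|^2\le6N\ell^{-3}D(B)$.

Suppose $v$ lies in $B$ or is adjacent to $B$ in $G_t$. It is joined to every learner of $B$ by a path of at most $2\ell$ links touching $B$. So $|x_{t-1}(v)-\mu_B(t-1)|^2\le2\ell D_t(B)$, and therefore

$$|x_{t-1}(v)-\mu_B|^2\le C\big(\ell D_t(B)+D(B)/\ell\big).\tag{12}$$

Let $BB'\in\mathcal X$. These blocks are linked during at least $\ell^2$ rounds of the window. In one of those rounds,

$$D_t(B)+D_t(B')\le\big(D(B)+D(B')\big)/\ell^2 .$$

Apply (12) to both blocks in that round, with $v$ an endpoint of the joining link. This gives $\ell(\mu_B-\mu_{B'})^2\le C(D(B)+D(B'))$. Summing over $\mathcal X$ and using (10) and (11),

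$$\ell\sum_B(\mu_B-\bar\mu)^2\le C\eta.\tag{13}$$

Finally, choose a round $t$ with $\sum_BD_t(B)\le9\eta/N\le 9\eta/\ell^2$. Sum (12) over all blocks $B$ and all $v\in B$, and combine with (13). The result is $\|x_{t-1}-\bar\mu\mathbf 1\|^2\le C\eta$. Since $x_{t-1}\perp\mathbf 1$,

$$\|x_N\|^2\le\|x_{t-1}\|^2\le C\big(\|x_0\|^2-\|x_N\|^2\big).$$

Thus $\|x_N\|^2\le\frac{C}{C+1}\|x_0\|^2$. ∎

### 4.2. An arithmetic schedule for high accuracy

When all blocks have the same size, they can be reordered without transferring any amplitude between certain Fourier subspaces. Each subspace is then damped strongly during a constant fraction of the schedule.

**Lemma 5.** *If $L$ is a power of two and $\varepsilon\le1/L$, then*

$$K^*(L,s,\varepsilon)\le100\,(L\ln L/s)^{2/3}\Lambda^{1/3}+25\Lambda .$$

*Proof.* Let $\ell$ be the least power of two that is at least $\max\{1,(L\ln L/(s\Lambda))^{1/3}\}$. Since $\Lambda\ge\ln L$ and $s\ge2$, we have $\ell\le L/2$. Put $m=L/\ell$, and label the learners $(b,i)$ with block $b\in\mathbb Z_m$ and index $0\le i<\ell$.

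For odd $a$, let $G^{(a)}$ visit the blocks in the order $0,a,2a,\dots$, traversing each in order of increasing $i$. Position $b\ell+i$ of this ring holds learner $(ab,i)$. Passing between any two such rings changes at most $m$ links.

For $j\in\mathbb Z_m$, let $V_j\subset\mathbb C^L$ consist of the vectors $x(b,i)=e^{2\pi\mathrm i\,jb/m}g(i)$, with $g$ arbitrary. These spaces form an orthogonal decomposition of $\mathbb C^L$. Read along $G^{(a)}$, the space $V_j$ is spanned by the $\ell$ Fourier modes with $\xi\equiv aj\pmod m$. Hence every $V_j$ is invariant under every $\Delta_{G^{(a)}}$.

Call $a$ *good* for $j\ne0$ if $aj\bmod m\in[m/4,3m/4]$. In that case all the corresponding frequencies are at distance at least $m/4$ from $L\mathbb Z$. Their Laplacian eigenvalues therefore lie in $[\ell^{-2},4]$. For every $\gamma\in[1/4,1/3]$, one round on $G^{(a)}$ then has norm at most $1-1/(4\ell^2)$ on $V_j$. On $V_0\cap\mathbf 1^\perp$ the same bound holds for every odd $a$, because the frequencies there are the nonzero multiples of $m$ in $\mathbb Z_L$.

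Fix $j\ne0$ and let $a$ be a uniform odd residue modulo $m$. Then $aj/m\bmod 1$ is uniform on the fractions in $(0,1)$ with the same reduced denominator as $j/m$. That denominator is a power of two, so at least half of these fractions lie in $[1/4,3/4]$.

Draw $n=\lceil8\ln L\rceil\le9\ln L$ independent odd residues. By Hoeffding's inequality, fewer than $n/4$ of them are good for $j$ with probability at most $e^{-n/8}\le1/L$. There are fewer than $L$ nonzero values of $j$. So some list $a_1,\dots,a_n$ has at least $n/4$ good entries for every $j\ne0$.

Use the rings $G^{(a_1)},\dots,G^{(a_n)}$, each for $\lceil16\ell^2\Lambda/n\rceil$ rounds. On each of the orthogonal invariant summands of $\mathbf 1^\perp$, at least $4\ell^2\Lambda$ rounds have norm at most $1-1/(4\ell^2)$, and the others have norm at most $1$. Hence $\operatorname{err}(\gamma)\le e^{-\Lambda}$ for all $\gamma\in[1/4,1/3]$.

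The length satisfies $16\ell^2\Lambda\le k\le16\ell^2\Lambda+n\le25\ell^2\Lambda$. The budget is met because

$$R\le nm\le\frac{9L\ln L}{\ell}\le9s\ell^2\Lambda\le sk .$$

The lemma follows from $\ell^2\le1+4(L\ln L/(s\Lambda))^{2/3}$. ∎

## 5. Main Results

### 5.1. Errors down to $1/L$

**Theorem 1.** *For all $L\ge4$, $2\le s\le L$ and $1/L\le\varepsilon\le1/2$,*

$$\frac1{36}\Big(\frac Ls\Big)^{2/3}\ln\frac1\varepsilon\ \le\ K(L,s,\varepsilon)\ \le\ C\Big(\frac Ls\Big)^{2/3}\ln\frac1\varepsilon .$$

*The upper bound holds for every $\varepsilon\le1/2$. It is attained by one deterministic periodic schedule, independent of $\varepsilon$, that changes at most $s$ links in every round.*

*Proof.* For the upper bound, run the schedule of Section 4.1 for $\lceil\Lambda/c\rceil$ periods and apply Lemma 4.

For the lower bound, first suppose $\ln2\le\Lambda\le9$. Then (4) gives $K\ge\tau/4\ge\tau\Lambda/36$.

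Now suppose $\Lambda>9$, and take a schedule with $R\le sk$ and $\operatorname{err}(1/3)\le\varepsilon$. Apply Lemma 2 with $\ell=(L/s)^{1/3}$. Since $\ell/L\le L^{-2/3}\le\varepsilon^{2/3}$,

$$\tfrac15e^{-11k/\tau}\le\varepsilon^2+2\varepsilon^{2/3}\le3\varepsilon^{2/3}.$$

Thus $11k/\tau\ge\frac23\Lambda-\ln15\ge\Lambda/3$, and $k\ge\tau\Lambda/33$. ∎

### 5.2. Errors below $1/L$

**Theorem 2.** *Let $L\ge4$ be a power of two, $2\le s\le L$ and $0<\varepsilon\le1/L$. Then*

$$K^*(L,s,\varepsilon)=\Theta\Big(\Big(\frac{L\ln L}{s}\Big)^{2/3}\ln^{1/3}\frac1\varepsilon+\ln\frac1\varepsilon\Big).$$

*For the single weight $1/3$,*

$$c\Big(\Big(\frac Ls\Big)^{2/3}\ln^{1/3}\frac1\varepsilon+\ln\frac1\varepsilon\Big)\ \le\ K(L,s,\varepsilon)\ \le\ K^*(L,s,\varepsilon).$$

*Proof.* The upper bounds follow from Lemma 5 and $K\le K^*$.

*Lower bound on $K$.* For $\gamma=1/3$, the matrix $3^kM$ has integer entries and row sums $3^k$. Since $L$ does not divide $3^k$, two entries in a row of $M$ differ by at least $3^{-k}$. Applying $M-T_u$ to the difference of the corresponding coordinate vectors gives $\operatorname{err}(1/3)\ge3^{-k}/\sqrt2$. Hence

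$$K\ge\Lambda/2 .\tag{14}$$

By (4), either $K\ge\tau\Lambda^{1/3}/3$ or $K\ge\tau^{3/2}/4$. In the second case, (14) gives

$$K\ge(\tau^{3/2}/4)^{2/3}(\Lambda/2)^{1/3}\ge\tau\Lambda^{1/3}/4 .$$

Together with (14), this proves the bound on $K$.

*Lower bound on $K^*$.* Put $\gamma=\ln L/(3\Lambda)\le1/3$. If $\gamma L/s<1$, or if $L$ is below an absolute constant, then $(L\ln L/s)^{2/3}\Lambda^{1/3}=O(\Lambda)$ and (14) suffices.

Otherwise, take a schedule admissible for $K^*$. Lemma 3 gives $\operatorname{err}(\gamma)\le L^{-c_0/3}$. Lemma 2 with $\ell=(\gamma L/s)^{1/3}\ge1$ then gives

$$\tfrac15\exp\big(-11\gamma^{1/3}k/\tau\big)\le L^{-2c_0/3}+2L^{-2/3}\le3L^{-2c_0/3}.$$

For $L$ above an absolute constant, it follows that

$$k=\Omega\big(\tau\gamma^{-1/3}\ln L\big)=\Omega\big((L\ln L/s)^{2/3}\Lambda^{1/3}\big).$$

Together with (14), this completes the proof. ∎

### 5.3. Discussion

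Table 1 compares the schedules at error $1/L$.

| Schedule | Link changes per round | Rounds |
|---|---|---|
| Fixed ring | $0$ | $\Theta(L^2\ln L)$ |
| Full reshuffle every $L/s$ rounds | about $s$ on average | $\Omega(L/s)$ |
| Block schedule, $s=2$ | at most $2$ | $\Theta(L^{2/3}\ln L)$ |
| Block schedule, general $s$ | at most $s$ | $\Theta((L/s)^{2/3}\ln L)$ |
| RAND-PSGD [1] (expected error) | about $L$ | $\Theta(\ln L)$ |

**Table 1.** Rounds needed with equal weights. In every row, each learner sends two messages per round.

By Theorem 1, any ring schedule that reaches error $1/L$ in $O(\ln L)$ rounds changes $\Omega(L)$ links per round on average. So RAND-PSGD uses the right order of rewiring for its speed. Under a much smaller budget, however, reshuffling less often is the wrong adaptation, and rearranging blocks gains a factor $(L/s)^{1/3}$ up to a logarithm.

By monotonicity, Theorem 1 extends to $\varepsilon\ge L^{-A}$ for any fixed $A\ge1$, with the lower constant divided by $A$. Theorem 2 shows that it cannot extend to all $\varepsilon$. The schedule behind Theorem 2 depends on $\varepsilon$ and spends its budget in bursts.

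The theorems concern the consensus error in (1), and they make no claim about training loss. They also assume plain averaging on rings. A third neighbor would allow a static expander, and protocols with momentum or relayed messages are not covered.

Three questions remain open at high accuracy:

- whether the factor $\ln^{2/3}L$ is always needed for the single weight $1/3$;
- whether the upper bound holds for every $L$;
- whether it can be attained without bursts.

## 6. Related Work

The closest work is [1], which analyzes the two endpoints of the trade-off: no rewiring and complete rewiring. Later time-varying designs obtain size-independent rates or exact averaging with few peers per round [6, 7, 8, 9, 10]. They replace a constant fraction of their links in a typical round and do not charge for it. Chatterjee and Diaconis [11] speed up the walk on a cycle by interleaving it with a bijection, also with no limit on the links broken. Koloskova et al. [12] derive convergence rates for decentralized SGD from contraction over a window of rounds, which is the property that Lemma 4 provides.

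Metelev et al. [13] limit the number of link changes per round. In their lower bounds an adversary uses the changes to prevent acceleration. Dvinskikh et al. [14] give accelerated methods for networks whose slow variation is imposed from outside. Here the designer chooses the changes, so a lower bound has to cover every schedule. Reconfiguration costs for all-to-all collectives are studied in [3].

Avena et al. [15] analyze a non-backtracking walk on a random graph in which a fraction of the edges is rewired at each step. They average the law of the walk over the rewirings, which does not control the matrix product of a realized schedule. Cutting and shuffling an interval has been studied with diffusion [16, 17] and as an optimization problem [18], largely by numerical methods. We know of no earlier matching bounds for consensus in terms of the number of links changed.

Several ingredients of the proofs have earlier counterparts. Lemma 1 extends classical eigenvalue interlacing by an invariant-cone argument. The static bound for a cycle with added edges is studied in [19], and monotonicity under link deletion is used in [13]. Lemma 2 follows the spirit of logarithmic lower bounds for mixing by fluid flows [20, 21], where stirring is measured by velocity gradients. Lemma 4 combines the energy method for time-varying averaging [22] with the weighted means used in parabolic Poincaré inequalities. The random choice of multipliers in Lemma 5 is a union bound over characters, as in Alon and Roichman [23].

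## 7. Summary

For equal-weight averaging on rings with $s$ link changes per round, the optimal time to reach error $\varepsilon\in[1/L,1/2]$ is $\Theta((L/s)^{2/3}\ln(1/\varepsilon))$. A periodic rearrangement of fixed blocks attains it. For $L$ a power of two, $\varepsilon\le1/L$ and an average budget, arithmetic block orders take $O((L\ln L/s)^{2/3}\ln^{1/3}(1/\varepsilon)+\ln(1/\varepsilon))$ rounds. This is optimal within $O(\ln^{2/3}L)$ for weight $1/3$, and within a constant for schedules that serve all weights in $[1/4,1/3]$.
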